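# Detection of non-sparse rows in ultra-high dimensional covariance matrices: the minimax boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pivotal variables were introduced as the variables whose rows of a covariance matrix are not sparse, and they are detected through the squared Euclidean norms of the rows. We show that these norms cannot reveal a few dense rows among many sparse ones. We therefore study detection by the quantity that defines row sparsity, the $\ell_q$ mass of a row with $0<q\le 1$. For Gaussian data we determine the minimax detection boundary up to constants, including its logarithmic factor. It is attained by a truncated Fourier statistic, which finds rows whose off-diagonal entries all lie below the noise level. When the pivotal rows have comparable masses, the boundary is $(n\log n)^{-q/2}$, free of the dimension, as long as $\log p$ is polynomially smaller than $n^{q/2}$. When the other rows are sparse enough for thresholding and $p\ge n^3$, no method can locate a single dense row, even at the largest order of mass that it can have.

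## 1 Introduction

Consider i.i.d. observations $\mathbf X_1,\dots,\mathbf X_n$ from $N_p(0,\Sigma)$, where $\Sigma=(\sigma_{ij})$ and $p$ is much larger than $n$. For a fixed $q\in(0,1]$, define the *mass* and the *energy* of row $i$ by
$$a_i=\frac1p\sum_{j=1}^p|\sigma_{ij}|^q,\qquad r_i=\frac1p\sum_{j=1}^p\sigma_{ij}^2 .$$
Row sparsity is an upper bound on $m_p=p\max_i a_i$. It underlies the thresholding estimates of Bickel and Levina (2008) and their successors.

Zhao, Zhao and Zhu (2014) pointed out that a few rows may violate this assumption, in the way that a public figure is known to many people who have few other acquaintances. They called the corresponding variables pivotal, and proposed to detect them before estimating $\Sigma$. Their estimation step measures sparsity by mass, whereas their detection step ranks the variables by energy. These are different criteria. As Section 2 shows, positive semidefiniteness prevents a few public figures from standing out in energy. This leaves a question: *can the rows that actually violate sparsity be found, and how large must the violation be?*

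Existing work treats other targets. Hero and Rajaratnam (2012) screened for variables with several large correlations or partial correlations. Sánchez Gómez et al. (2025) detected hubs defined by the row energies of the precision matrix. Fan, Rigollet and Wang (2015) estimated $\max_i\sum_j|\sigma_{ij}|^r$ when every row lies in an $\ell_q$ ball with $q<r$. Here $r=q$, and the rows of interest lie outside the ball.

The closest results concern a single normal mean vector with independent noise. Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Collier, Comminges and Tsybakov (2020) estimated non-smooth functionals of the mean. Ingster (2001) and Kania et al. (2025) studied tolerant testing of its norm, and Canonne et al. (2022) studied the discrete analogue. In our problem there are $p$ rows to classify, and the noise in each row is correlated through the unknown matrix itself. This dependence changes the answer: the effective length of a row is determined by the masses and can be far smaller than $p$.

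Section 2 formulates the problem. Section 3 gives the detection method and a matching lower bound. Section 4 applies them to two models of pivotal variables and makes comparisons. The proofs are in the Appendix.

We use the following notation. Write $L=\log p$ and $\hat\Sigma=(\hat\sigma_{ij})=n^{-1}\sum_k\mathbf X_k\mathbf X_k^T$. The vector $x_j\in R^n$ contains the observations of variable $j$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Unless stated otherwise, $C,C_i,\eta,\eta_i$ are positive constants depending only on $q$. All limits are as $n\to\infty$, and the other parameters may vary with $n$.

## 2 Non-sparse rows of a general covariance matrix

### 2.1 The detection problem

Let $4/p\le\delta\le\nu\le1$ and $c\ge2\delta$. Two conditions are used.

**(A1)** The data are Gaussian with $0<\sigma_{ii}\le1$ for all $i$. Moreover, $p\ge n^2$ and $L=o(n)$.

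**(A2)** At most $\nu p$ of the masses $a_1,\dots,a_p$ exceed $\nu$.

A selected set $\hat J$ is called *correct* if
$$\{i:a_i\ge c\}\subseteq\hat J\subseteq\{i:a_i>\delta\}.$$
If no mass lies between $\delta$ and $c$, this means exact recovery of the pivotal set $J=\{i:a_i\ge c\}$.

**Remark 1.** Condition (A2) holds for every matrix with $\nu=1$. The smallest admissible $\nu$ is an analogue of the $h$-index in citation analysis, and it measures the background dependence. No factor structure is assumed. An unknown mean can be removed at the cost of one observation, and another bound on the variances can be handled by rescaling.

### 2.2 What the energies cannot reveal

**Proposition 1.** *If $\max_i\sigma_{ii}\le1$, then for every $i$*
$$a_i^{2/q}\le r_i\le\frac{\|\Sigma\|}{p}\le\Big(\frac1p\sum_jr_j\Big)^{1/2}.$$
*Under (A2), in addition, $\|\Sigma\|\le2\nu p$.*

Zhao, Zhao and Zhu (2014) assume that $r_i\asymp c_p$ on $J$ and $r_i=O(\delta_p)$ elsewhere, with $\delta_p\ll(L^5/n)^{1/2}\lesssim c_p^2$. For nonempty $J$, Proposition 1 gives $c_p^2\lesssim c_p|J|/p+\delta_p$. Hence
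$$|J|\gtrsim p\,(L^5/n)^{1/4}.$$
Their condition therefore forces the pivotal variables to be numerous. If instead at most $\delta p$ rows have mass above $\delta$, then every energy is at most $2\delta$. An ordinary row can already have energy of that order.

## 3 Detection by a truncated Fourier statistic

### 3.1 Estimation of the masses

Let $\alpha_q^{-1}=\int_0^\infty(1-\cos t)t^{-1-q}dt$ and $H(z)=\alpha_q\int_0^z(1-\cos t)t^{-1-q}dt$. The function $H$ increases from 0 to 1, and $H(z)\asymp z^{2-q}$ on bounded intervals. For $T>0$,
$$G(\theta):=\alpha_q\int_0^T\frac{1-\cos t\theta}{t^{1+q}}\,dt=|\theta|^qH(T|\theta|).\tag{3.1}$$
Thus $G$ is a smooth function that never exceeds $|\theta|^q$. If $Y\sim N(\theta,v)$, then $e^{t^2v/2}\cos tY$ is unbiased for $\cos t\theta$. This device was used for normal means by Lepski, Nemirovski and Spokoiny (1999), Jin (2008) and Carpentier and Verzelen (2019). It suggests the statistic
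$$\hat a_i=\frac{\alpha_q}{p\,n^{q/2}}\sum_{j=1}^p\int_0^T\frac{1-e^{t^2\hat v_{ij}/2}\cos(t\sqrt n\,\hat\sigma_{ij})}{t^{1+q}}\,dt,\qquad \hat v_{ij}=\frac{n(\hat\sigma_{ii}\hat\sigma_{jj}-\hat\sigma_{ij}^2)}{n-1}.$$
Computing all the $\hat a_i$ requires only $\hat\Sigma$ and $p^2$ one-dimensional integrals. Put
$$\epsilon=\sqrt{\nu L}+\nu L .$$

**Theorem 1.** *Assume (A1) and $\|\Sigma\|\le2\nu p$, and let $T>0$. For large $n$, with probability at least $1-4/p$, all $i$ satisfy*
$$0.85\,a_i\,H\big(T\sqrt n\,(a_i/22)^{1/q}\big)-\tau_n\ \le\ \hat a_i\ \le\ 1.15\,a_i+\tau_n,$$
*where $\tau_n=C_0n^{-q/2}T^{2-q}e^{T^2}(\epsilon+L/n)$.*

### 3.2 Consistent selection

Define $\omega=\log(e+n^{q/2}\delta/\epsilon)$ and
$$c^*=\left[\min\left\{\nu,\ \frac{\sqrt{\nu L}+\nu L}{n}+\frac{\delta}{(n\omega)^{1-q/2}}\right\}\right]^{q/2}.\tag{3.2}$$
The selection rule does not use $c$.

*Step 1.* If $\nu<L/n^2$, return $\hat J=\emptyset$.

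*Step 2.* Otherwise compute the $\hat a_i$, with $T^2=\omega/4$ if $\epsilon\le1$ and $T^2=1/\epsilon$ if $\epsilon>1$.

*Step 3.* Return $\hat J=\{i:\hat a_i>1.2\,\delta+l_n\}$, where $l_n=C_1n^{-q/2}\min(\epsilon,\epsilon^{q/2})$.

**Theorem 2.** *There are constants $C_1,C_2$ such that, under (A1), (A2) and $c\ge C_2c^*$, the set $\hat J$ is correct with probability at least $1-4/p$ for large $n$. Condition (A2) may be replaced by $\|\Sigma\|\le2\nu p$.*

**Remark 2.** If $\nu\ge1/n$, it need not be known. Let $\hat\nu$ be the smallest power of two that is at least $\min\{1,\max(\|\hat\Sigma\|/p,\delta,1/n)\}$. With probability tending to one, $\|\Sigma\|/2\le\|\hat\Sigma\|\le C(\|\Sigma\|+p/n)$. The first inequality follows by looking along a leading eigenvector, and the second from Koltchinskii and Lounici (2017). Hence $\|\Sigma\|\le2\hat\nu p$ and $\hat\nu\le C\nu$. Now $c^*$ increases with $\nu$, by a bounded factor when $\nu$ doubles. A union bound over the $O(\log n)$ values of $\hat\nu$ shows that the rule with $\hat\nu$ is correct with probability tending to one, for a larger $C_2$.

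### 3.3 Minimax optimality

Let $\mathcal U$ be the class of covariance matrices with variances at most 1 and $\lambda_{\min}(\Sigma)\ge1/8$ in which one mass lies in $[c,100c]$ and every other mass lies in $[0,\delta]\cup[\nu/32,\nu]$. All these matrices satisfy (A2).

**Theorem 3.** *Assume (A1). There is a constant $\eta_0$ such that, if $2\delta\le c\le\eta_0c^*$, then*
$$\sup_{\hat J}\ \inf_{\Sigma\in\mathcal U}P_\Sigma(\hat J\text{ is correct})\to0 .$$
*The supremum is over all rules, including those that know $c$, $\delta$ and $\nu$.*

Theorems 2 and 3 show that $c^*$ is the minimax boundary throughout the range $c\ge2\delta$.

**Remark 3.** The terms of (3.2) have separate origins. The first argument of the minimum reflects the largest possible mass, $(2\nu)^{q/2}$. The terms in $\nu L$ arise because the background may consist of only $1/\nu$ independent groups, so that an average along a row has $1/\nu$ effective terms. The last term arises because a sparse row with a few moderate entries can imitate a dense row with many small ones. The theorems rely on Gaussianity, and we have not optimized their constants.

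## 4 Application to two models of pivotal variables

### 4.1 A few pivotal variables

The first model describes the public figures of the Introduction.

**(A3)** There is a set $J$ with $|J|\le\delta p$ such that $a_i\ge c$ on $J$ and $a_i\le\delta$ outside $J$.

**Corollary 1.** *Assume (A1), and evaluate $c^*$ at $\nu=\delta$. If $c\ge C_2c^*$, then $P(\hat J=J)\to1$ uniformly under (A3). If $2\delta\le c\le\eta_0c^*$, the worst-case probability of exact recovery tends to zero for every rule, even when $|J|=1$ is known.*

For example, let $q=1$, $\delta=n^{-b}$ and $L=n^{o(1)}$. The boundary is as follows.

| Range of $b$ | Smallest detectable mass |
|---|---|
| $0<b\le1/2$ | every $c\ge2\delta$ is detectable |
| $1/2<b<1$ | of order $\delta^{1/2}(n\log n)^{-1/4}$ |
| $1<b<2$ | of order $(\delta\log p)^{1/4}n^{-1/2}$ |
| $b>2$ | of order $\delta^{1/2}$, the largest possible mass |

The last line is an instance of a general obstruction. Suppose that the ordinary rows satisfy $\sum_j|\sigma_{ij}|^q\le m_p$, where $4\le m_p\le n$, and that $p\ge n^3$. This covers the sparsity levels at which thresholding is known to be consistent. Then $\delta=m_p/p\le L/n^2$, so $c^*=\delta^{q/2}$. A single row with
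$$\sum_j|\sigma_{ij}|^q\ge\eta_0\,p^{1-q/2}m_p^{q/2}$$
cannot be located, although by Proposition 1 no row can be denser by more than a constant factor. Such a row matters for estimation: in the construction that proves Theorem 3, its off-diagonal part has Euclidean norm of order $\sqrt{m_p}$.

### 4.2 Pivotal variables of comparable mass

The second model is the analogue for masses of the comparability condition of Zhao, Zhao and Zhu (2014). Fix $\kappa\ge100$ and let $4\kappa/p\le c\le1/\kappa$.

**(A4)** There is a set $J$, of any size, such that $c\le a_i\le\kappa c$ on $J$ and $a_i\le c/\kappa$ outside $J$.

**Corollary 2.** *Assume (A1), and let*
$$c^\dagger=\Big\{n\log\Big(e+\frac{n^{q/2}}{\log p}\Big)\Big\}^{-q/2}+\Big(\frac{\log p}{n}\Big)^{q/(2-q)} .$$
*There is a constant $K=K(q,\kappa)$ with the following property. If $c\ge Kc^\dagger$, the rule of Section 3.2 with $\delta=c/\kappa$ and $\nu=\kappa c$ satisfies $P(\hat J=J)\to1$ uniformly under (A4). If $c\le c^\dagger/K$, the worst-case probability of exact recovery tends to zero for every rule.*

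The boundary has an elbow at $\log p=n^{q/2}$. For fixed $\zeta>0$, it is of order $(n\log n)^{-q/2}$ in all dimensions $n^2\le p\le\exp(n^{q/2-\zeta})$. In this range, classifying all $p$ rows without error carries no cost that grows with $p$.

### 4.3 A comparison with existing methods

*Ranking by energy.* Take $\nu=\delta$ with $\delta\gg L/n^2$, so that $c^*=o(\delta^{q/2})$, and suppose that $\max(2\delta,C_2c^*)\le c=o(\delta^{q/2})$. Consider the matrix in Case I of the proof of Theorem 3, which is well defined for these parameters. Its single pivotal variable has energy $O(c^{2/q}+1/p)=o(\delta)$, while at least $p/4$ ordinary variables have energy at least $\delta/128$. Even the true energies therefore rank the pivotal variable below a quarter of all variables. Theorem 2 still finds it.

*Entrywise thresholding.* A row with entries of size $c^{1/q}$ reaches the usual threshold $\sqrt{L/n}$ only when $c\gtrsim(L/n)^{q/2}$. The boundary $c^\dagger$ is always of smaller order. For $q=1$ and $\log p=n^{1/5}$, the two levels are $n^{-2/5}$ and $(n\log n)^{-1/2}$.

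*Normal means.* For $q=1$, the terms $\sqrt{\nu L}/n$ and $\delta/\sqrt{n\omega}$ correspond to the free tolerance and interpolation regimes of Kania et al. (2025), whose rates are stated up to logarithmic factors. In their setting, and in that of Cai and Low (2011), the length of the vector governs the rate. Substituting the row length $p$ would suggest the boundary $(n\log p)^{-1/2}$ in Corollary 2. The corollary shows that this is unattainable when $\log p\gg\log n$.

## 5 Appendix

Throughout, write
$$\gamma=n^{q/2}c,\qquad\Delta=n^{q/2}\delta,\qquad\Psi=\epsilon+\Delta\,\omega^{q/2-1},$$
so that $(c^*)^{2/q}=\min(\nu,\Psi/n)$.

*Proof of Proposition 1.* The first inequality is Jensen's. The second follows from $\Sigma^2\preceq\|\Sigma\|\Sigma$, and the third from $\|\Sigma\|\le\|\Sigma\|_F$. Let $I=\{i:a_i>\nu\}$. Since $\Sigma$ is positive semidefinite and $|\sigma_{ij}|\le|\sigma_{ij}|^q$,
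$$\|\Sigma\|\le\|\Sigma_{II}\|+\|\Sigma_{I^cI^c}\|\le\operatorname{tr}\Sigma_{II}+\max_{i\notin I}\sum_j|\sigma_{ij}|\le2\nu p.\qquad\blacksquare$$

The next lemma is a case of the second order inequality of Adamczak and Wolff (2015). We include its short proof.

**Lemma 1.** *Let $Y\sim N_d(\theta,V)$, and let $g_j\in C^2(R)$ satisfy $|g_j''|\le B$. For $x\ge2$, with probability at least $1-e^{-x}$,*
$$\Big|\sum_j\{g_j(Y_j)-Eg_j(Y_j)\}\Big|\le C\Big[\Big\{x\|V\|\sum_j(Eg_j'(Y_j))^2\Big\}^{1/2}+B\sqrt x\,\|V\|_F+Bx\|V\|\Big].$$

*Proof.* Write $\sum_jg_j(Y_j)=f(Z)$, where $Y=\theta+V^{1/2}Z$ and $Z$ is standard normal. The Hessian $V^{1/2}\operatorname{diag}(g_j'')V^{1/2}$ has operator norm at most $B\|V\|$ and Frobenius norm at most $B\|V\|_F$. The Maurey–Pisier inequality (Pisier, 1986) gives
$$\|f-Ef\|_{L^x}\le C\sqrt x\,\big\||\nabla f|\big\|_{L^x}.$$
As $|\nabla f|$ is $B\|V\|$-Lipschitz, the last norm is at most $E|\nabla f|+CB\|V\|\sqrt x$. By the Poincaré inequality, $E|\nabla f|^2\le|E\nabla f|^2+B^2\|V\|_F^2$. Also $|E\nabla f|^2\le\|V\|\sum_j(Eg_j')^2$. Markov's inequality completes the proof. ∎

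*Proof of Theorem 1.* Fix $i$ and condition on $x_i$. Let $\xi=\hat\sigma_{ii}/\sigma_{ii}$. Outside an event of probability $p^{-2}$, we have $|\xi-1|\le1/20$. Put
$$Y_j=\sqrt n\,\hat\sigma_{ij},\qquad\theta_j=\sqrt n\,\xi\sigma_{ij},\qquad V=\hat\sigma_{ii}(\Sigma-\Sigma_{\cdot i}\Sigma_{i\cdot}/\sigma_{ii}).$$
Regress every $x_j$ on $x_i$, and split the residual into its components along $x_i$ and orthogonal to it. This gives, conditionally on $x_i$,
$$Y\sim N_p(\theta,V),\qquad\hat v_{ij}=\frac1{n-1}\sum_{k=1}^{n-1}w_{kj}^2,$$
where $w_1,\dots,w_{n-1}$ are i.i.d. $N_p(0,V)$ and independent of $Y$. Moreover,
$$V_{jj}\le1.05,\qquad\|V\|\le2.1\nu p,\qquad\|V\|_F^2\le\|V\|\operatorname{tr}V\le3\nu p^2 .$$

Let $D_j=\hat v_{ij}-V_{jj}$. By the chi-squared tail bound, outside an event of probability $p^{-2}$,
$$\max_j|D_j|\le C\sqrt{L/n}\le1/2 .$$
In particular $\hat v_{ij}\le2$. Set $B=\alpha_qT^{2-q}e^{T^2}/(2-q)$ and $\bar G=p^{-1}\sum_jG(\theta_j)$.

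First condition also on the $w_k$. We have $n^{q/2}\hat a_i=p^{-1}\sum_jg_j(Y_j)$, where
$$g_j(y)=\alpha_q\int_0^T(1-e^{t^2\hat v_{ij}/2}\cos ty)\,t^{-1-q}dt,\qquad|g_j''|\le B .$$
By the Cauchy–Schwarz inequality and $\sin^2\le2(1-\cos)$,
$$(Eg_j'(Y_j))^2=\Big(\alpha_q\int_0^Te^{t^2D_j/2}\sin(t\theta_j)\,t^{-q}dt\Big)^2\le2B\,G(\theta_j).$$
Lemma 1 with $x=2L$ shows that, outside probability $p^{-2}$,
$$\Big|n^{q/2}\hat a_i-\frac1p\sum_jEg_j(Y_j)\Big|\le C\{(\nu LB\bar G)^{1/2}+B\epsilon\}\le\frac{\bar G}{20}+C'B\epsilon .$$

Next, expanding the exponential gives
$$Eg_j(Y_j)=G(\theta_j)-\alpha_q\int_0^T(e^{t^2D_j/2}-1)\cos(t\theta_j)\,t^{-1-q}dt=G(\theta_j)-b_jD_j+O(BD_j^2).$$
Here $b_j=\frac12\alpha_q\int_0^Tt^{1-q}\cos(t\theta_j)dt$ does not depend on the $w_k$, and $|b_j|\le B$. The remainder is $O(BL/n)$.

Apply Lemma 1 to the array $(w_{kj})$, with covariance $I_{n-1}\otimes V$ and functions $b_jw^2/(n-1)$. Their derivatives have mean zero. Thus $|p^{-1}\sum_jb_jD_j|\le CB\epsilon$ outside probability $p^{-2}$. Altogether,
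$$|n^{q/2}\hat a_i-\bar G|\le\bar G/20+CB(\epsilon+L/n).\tag{5.1}$$

Finally, let $A=p^{-1}\sum_j|\theta_j|^q=\xi^qn^{q/2}a_i$. The terms with $|\theta_j|^q<A/20$ contribute at most $A/20$ to this average. By (3.1),
$$0.95\,A\,H\big(T(A/20)^{1/q}\big)\le\bar G\le A .$$
Combine this with (5.1) and $0.95\le\xi^q\le1.05$, and take a union bound over $i$. ∎

*Proof of Theorem 2.* If $\nu<L/n^2$, then $\Psi/n>\nu$ and $c^*=\nu^{q/2}$. By Proposition 1, $a_i\le(2\nu)^{q/2}<c$ for all $i$ when $C_2\ge2$. The empty set is then correct.

Now let $\nu\ge L/n^2$. Then $L/n\le\epsilon$ and $\Psi/n\le3\nu$. Hence $\gamma^{2/q}\ge K\Psi$, where $K=C_2^{2/q}/3$. If $\epsilon\le1$, then
$$n^{q/2}\tau_n\le C\epsilon e^{\omega/2}=C(e\epsilon^2+\Delta\epsilon)^{1/2}\le\Delta/20+C_1\epsilon .$$
If $\epsilon>1$, then $n^{q/2}\tau_n\le C_1\epsilon^{q/2}$. In both cases $\tau_n\le\delta/20+l_n$. By Theorem 1, no row with $a_i\le\delta$ is selected.

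The lower bound in Theorem 1 increases with $a_i$. So every row with $a_i\ge c$ is selected provided that
$$0.85\,\gamma H(z)>1.25\Delta+2C_1\min(\epsilon,\epsilon^{q/2}),\qquad z=T(\gamma/22)^{1/q}.\tag{5.2}$$
Fix $z_0$ with $H(z_0)\ge0.9$.

If $z\ge z_0$, the left side of (5.2) is at least $0.765\gamma\ge1.25\Delta+0.14\gamma$. Since $\gamma\ge(K\epsilon)^{q/2}$, (5.2) holds for large $K$. This covers the case $\epsilon>1$, in which $z^2\ge22^{-2/q}K$.

If $\epsilon\le1$ and $z<z_0$, then
$$\gamma H(z)\ge\eta\,\omega^{1-q/2}\gamma^{2/q}\ge\eta K(\epsilon+\Delta),$$
and (5.2) again holds for large $K$. ∎

The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). We need an explicit version in which one prior has a very small $q$-th moment. Let $\phi$ be the standard normal density.

**Lemma 2.** *Let $k\ge1$ be an integer and $0<y\le1/(100k)$. There are probability measures $\mu_0,\mu_1$ on $[-\sqrt k/2,\sqrt k/2]$ such that $\mu_1\{|\theta|=\sqrt y\}=1/2$,*
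$$\int|\theta|^qd\mu_0+\int_{|\theta|\ne\sqrt y}|\theta|^qd\mu_1\le Cyk^{1-q/2},\qquad\chi^2(\mu_1*\phi,\ \mu_0*\phi)\le14y^2e^{-2k}.$$

*Proof.* Let $y_m=(m-\frac12)^2/(4k)$ and $P(z)=\prod_{m=1}^k(1-z/y_m)$. Then $y\le y_1/2$ and $0<P(y)<1$.

The product over all $m\ge1$ equals $\cos(2\pi\sqrt{kz})$. At $z=y_m$ with $m\le k$, the omitted factors lie in $(0,1)$. Therefore $|y_mP'(y_m)|\ge\frac\pi2(m-\frac12)$.

The divided difference on the $k+2$ nodes $0,y,y_1,\dots,y_k$ vanishes on polynomials of degree at most $k$. Hence
$$y^j+\sum_{m=1}^kw_my_m^j=0\quad(1\le j\le k),\qquad w_m=\frac{yP(y)}{y_m(y_m-y)P'(y_m)}.$$
The preceding bounds give
$$|w_m|\le\frac{16ky}{\pi(m-\frac12)^3},\qquad\sum_m|w_m|\le43ky\le\frac12,\qquad|w_m|y_m\le3y .$$

Let both measures be symmetric, with the following laws of $\theta^2$.

- Under $\mu_1$, it equals $y$ with probability $1/2$, equals $y_m$ with probability $w_m^+/2$, and equals 0 otherwise.
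- Under $\mu_0$, it equals $y_m$ with probability $w_m^-/2$, and equals 0 otherwise.

The bound on the $q$-th moments follows because $\sum_m(m-\frac12)^{q-3}<\infty$.

The difference of the moments of order $2j$ is $d_j=\frac12(y^j+\sum_mw_my_m^j)$. It vanishes for $j\le k$. Since all nodes are at most $k/4$, we always have $|d_j|\le8y(k/4)^j$. Also $\mu_0*\phi\ge\frac34\phi$. The Hermite expansion and $(2j)!\ge(2j/e)^{2j}$ now yield
$$\chi^2\le\frac43\sum_{j>k}\frac{d_j^2}{(2j)!}\le\frac{256}3y^2\sum_{j>k}\Big(\frac e8\Big)^{2j}\le14y^2e^{-2k}.\qquad\blacksquare$$

*Proof of Theorem 3.* Put $N=\lceil1/\nu\rceil$, $h=\lfloor p/(2N)\rfloor$ and $M=\lfloor\sqrt p/4\rfloor$. Then
$$N\le2/\nu,\qquad p/4\le Nh\le p/2,\qquad\nu/8\le h/p\le\nu/2 .$$
Let $F=(F_1,\dots,F_N)$ be an $n\times N$ standard normal matrix, and let $u_1,\dots,u_p$ be independent standard normal vectors in $R^n$. We use three kinds of variables.

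- For each $l\le N$, there are $h$ *background* variables $x_j=(F_l+u_j)/2$.
- There are $M$ *candidates* $x_j=(F\beta_j+s_ju_j)/2$, with $|\beta_j|\le1$ and $1/2\le s_j^2\le1$.
- The remaining variables are $x_j=u_j/2$.

Replicated variables were used for a similar purpose by Fan, Rigollet and Wang (2015). All variances here are at most 1, and $\lambda_{\min}(\Sigma)\ge1/8$.

Write $\langle\beta\rangle=N^{-1}\sum_l|\beta_l|^q$. Suppose that at most $\delta p/4$ of the $\beta_j$ are nonzero. Then the background masses lie in $[\nu/32,\nu]$, the remaining variables have mass at most $\delta$, and each candidate satisfies
$$\langle\beta_j\rangle/16\le a_j\le\langle\beta_j\rangle/2+\delta/4 .$$
Call such a configuration *$i$-good* if $16c\le\langle\beta_i\rangle\le193c$ and $\langle\beta_j\rangle\le\delta$ for all other candidates. In that case $\Sigma\in\mathcal U$, and correctness implies the event $A_i$ that $i$ is the only selected candidate.

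For each candidate $i$ we shall give a prior that is $i$-good with probability $1-o(1)$. Up to a total variation error $o(1)$, the data will be a fixed randomization of an observation with law $Q_i$. We shall also give a law $Q_0$ with
$$\int(dQ_i/dQ_0)^2dQ_0\le2p^{1/8}.\tag{5.3}$$
This proves the theorem. Indeed, the $A_i$ are disjoint, so the Cauchy–Schwarz inequality gives
$$\frac1M\sum_iQ_i(A_i)\le\frac1M\sum_i\{2p^{1/8}Q_0(A_i)\}^{1/2}\le(2p^{1/8}/M)^{1/2}\to0 .$$

Let $\eta_1=16^{-2/q}/128$. Write $\eta=\eta_0^{2/q}$, which is taken small and at most $\eta_1/2$. The hypothesis reads $\gamma^{2/q}\le\eta\min(n\nu,\Psi)$.

*Case I: $\gamma^{2/q}\le\eta_1\epsilon$.* Let $\rho=(16c)^{1/q}$. Under the $i$-th prior, $\beta_i$ is uniform on $\{-\rho,\rho\}^N$, the other $\beta_j$ vanish, and $s_j^2=1-|\beta_j|^2$. Note that $|\beta_i|^2\le2\rho^2/\nu\le1/2$. Every such configuration is $i$-good.

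Let $Q_i$ be the law of $F$ and the candidates, and let $Q_0$ be their law when all $\beta_j=0$. For symmetric $A,A'$ of norm less than 1, the likelihood ratios of $N(0,I+A)$ and $N(0,I+A')$ have inner product $\det(I-AA')^{-1/2}$ under $N(0,I)$. For one observation and two values $\beta,\beta'$ of $\beta_i$, this equals $(1-\beta^T\beta')^{-1}$; compare Ingster, Tsybakov and Verzelen (2010). Thus the left side of (5.3) is
$$E(1-\beta^T\beta')^{-n}\le Ee^{2n|\beta^T\beta'|}\le2\cosh^N(2n\rho^2)\le2\exp\{2N\min(n^2\rho^4,n\rho^2)\}.$$
Since $n\rho^2\le\epsilon/128$, $\min(\epsilon^2,\epsilon)\le4\nu L$ and $N\le2/\nu$, the exponent is at most $L/8$. This proves (5.3).

*Case II: $\gamma^{2/q}>\eta_1\epsilon$.* As $\gamma^{2/q}\le\eta\Psi$, the second term of $\Psi$ must be the larger one. Hence
$$\Delta\ge\epsilon\,\omega^{1-q/2}\ge\epsilon\sqrt\omega,\qquad\gamma^{2/q}\le2\eta\Delta\,\omega^{q/2-1}.\tag{5.4}$$
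Using $2\Delta\le\gamma$ in the second inequality gives $\gamma^{2/q}\omega\le\eta$. Therefore $\epsilon\le\Delta\le1$, which implies $N\ge L$ and $\epsilon^2\le4\nu L$.

Further, $\delta L\le\epsilon^2\le\Delta^2\le n\delta^2$, so $\delta\ge L/n$. It follows that $N\le2n/L\le n$ and, since $p\ge n^2$, that $M\le\delta p/4$. Also $\Delta/\epsilon\le\sqrt n$, so $k=\lceil\omega\rceil\le L$ for large $n$.

Apply Lemma 2 with this $k$ and $y=(192\gamma)^{2/q}$. This is allowed because $ky\le C\eta$. Take $s_j=1$ and $\beta_j=\theta_j/(3\sqrt n)$, where all coordinates of all the $\theta_j$ are independent. Under the $i$-th prior they have law $\mu_1$ for $j=i$ and law $\mu_0$ otherwise. Always $|\beta_j|^2\le Nk/(36n)\le1$.

We first check that the configuration is $i$-good. By (5.4), the bound on the $q$-th moments in Lemma 2 is at most $C\eta\Delta\le\Delta/6$. On the supports, $|\theta|^q\le\sqrt\omega$. Recall that a sum of independent $[0,1]$-valued variables exceeds $R$ with probability at most $2^{-R}$ whenever $R$ is at least six times its mean. We use this with
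$$R=N\Delta/\sqrt\omega\ge N\epsilon\ge L .$$
Outside probability $M2^{-L}\to0$, we obtain $\langle\theta_j\rangle\le\Delta$ for all $j\ne i$, and $\langle\theta_i\rangle\le192\gamma+\Delta$. Outside probability $e^{-N/8}\to0$, at least $N/4$ coordinates of $\theta_i$ have modulus $\sqrt y$, so $\langle\theta_i\rangle\ge48\gamma$. Division by $(3\sqrt n)^q$ shows that the configuration is $i$-good.

We next remove the random design. Let $z_j\sim N(\theta_j,I_N)$ independently, and independently of $F$. Since $N\le n$, we have $\|F\|\le3\sqrt n$ outside probability $e^{-n/2}$ (Vershynin, 2011, Corollary 5.35). On this event, given $F$ and $\theta_j$,
$$\frac{Fz_j}{3\sqrt n}+u_j'\sim N(F\beta_j,I_n),\qquad\text{where }u_j'\sim N\Big(0,\ I_n-\frac{FF^T}{9n}\Big)\text{ independently.}$$
The data can thus be generated from $(z_1,\dots,z_M)$ without knowledge of $i$.

Let $Q_i$ be the law of $(z_1,\dots,z_M)$ under the $i$-th prior. Let $Q_0$ be its law when all coordinates are drawn from $\mu_0$. By (5.4), $y\le C\eta\Delta$, and by the definition of $\omega$, $e^{-k}\le\epsilon/\Delta$. The left side of (5.3) is therefore at most
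$$(1+14y^2e^{-2k})^N\le\exp(C\eta^2N\epsilon^2)\le\exp(8C\eta^2L)\le p^{1/8}$$
for small $\eta$. ∎

*Proof of Corollary 1.* Condition (A3) implies (A2) with $\nu=\delta$. For this $\nu$, every matrix in $\mathcal U$ satisfies (A3) with $|J|=1$. Apply Theorems 2 and 3. ∎

*Proof of Corollary 2.* Constants may now depend on $\kappa$. Take $\delta=c/\kappa$. For the upper bound take $\nu=\kappa c$, so that (A4) implies (A2). For the lower bound take $\nu=32c$, so that every matrix in $\mathcal U$ satisfies (A4).

Let $\Lambda=n^{q/2}/L$ and $\omega_0=\log(e+\Lambda)$. Then
$$n^{q/2}c^\dagger=\omega_0^{-q/2}+\Lambda^{-q/(2-q)}.$$
For both choices of $\nu$, we have $\nu L\asymp\gamma/\Lambda$ and $\Delta/\epsilon\asymp\min(\sqrt{\gamma\Lambda},\Lambda)$. Hence $\omega\lesssim\omega_0$, and
$$\frac{\Psi}{\gamma^{2/q}}\asymp(\gamma^{(4-q)/q}\Lambda)^{-1/2}+(\gamma^{(2-q)/q}\Lambda)^{-1}+(\gamma^{2/q}\omega)^{q/2-1}.\tag{5.5}$$

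Suppose that $c\le c^\dagger/K$. Then $\gamma\le2\Lambda^{-q/(2-q)}/K$ or $\gamma\le2\omega_0^{-q/2}/K$. So the second or the third term of (5.5) is large when $K$ is large. Also $\nu/c^{2/q}\to\infty$, because $c^\dagger\to0$. Thus $c\le\eta_0c^*$, and Theorem 3 applies.

Suppose that $c\ge Kc^\dagger$ with $K$ large. The second term of (5.5) is then small. If $\Lambda\le1$, then $\gamma\ge K$, and the other two terms are small as well. If $\Lambda>1$, then $\gamma\ge K\omega_0^{-q/2}$ gives
$$\gamma^{(4-q)/q}\Lambda\ge K\Lambda\omega_0^{-2}\gtrsim K,\qquad\Delta/\epsilon\gtrsim\Lambda^{1/2}\omega_0^{-1/4}.$$
The second bound yields $\omega\gtrsim\omega_0$, so $\gamma^{2/q}\omega\gtrsim K^{2/q}$. All three terms are again small. Thus $c\ge C_2c^*$, and Theorem 2 applies. ∎

## References

Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields*, **162**, 531–586.

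Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics*, **36**, 2577–2604.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, **39**, 1012–1041.

Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *Conference on Learning Theory*.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics*, **47**, 93–126.

Collier, O., Comminges, L. and Tsybakov, A. B. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli*, **26**, 1989–2020.

Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse covariance matrices. *Annals of Statistics*, **43**, 2706–2737.

Hero, A. and Rajaratnam, B. (2012). Hub discovery in partial correlation graphs. *IEEE Transactions on Information Theory*, **58**, 6064–6078.

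Ingster, Yu. I. (2001). On testing a hypothesis which is close to a simple hypothesis. *Theory of Probability and Its Applications*, **45**, 310–323.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*, **4**, 1476–1526.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society, Series B*, **70**, 461–493.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, **23**, 110–133.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, **113**, 221–253.

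Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, **1206**, 167–241.

Sánchez Gómez, J. Á., Mo, W., Zhao, J. and Liu, Y. (2025). Hub detection in Gaussian graphical models. arXiv:2505.23707.

Vershynin, R. (2011). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Zhao, J., Zhao, H. and Zhu, L. (2014). Estimation for ultra-high dimensional factor model: a pivotal variable detection-based approach. arXiv:1409.5732.
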